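\documentclass[a4paper,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Monogamy of Temporal Correlations Singles Out the Mutual Information Among Additive Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Besides data processing, the mutual informations between four times of a Markov process obey a monogamy inequality. Many other measures of correlation obey data processing, and here we ask which of them are monogamous. For finite classical systems, and for finite-dimensional quantum systems, we prove that every real-valued function of two-time processes that is additive and monogamous is a nonnegative multiple of the mutual information, plus terms depending on a single time. No continuity, symmetry or functional form is assumed. It follows that, up to scale, the mutual information is the only additive correlation measure that is convex in time along every stationary Markov process. If a monogamous measure is not additive but grows at most linearly with the number of copies, its value per copy still converges to a multiple of the mutual information. Finally, we give a necessary condition for an additive classical measure with a logarithmic dimension bound to obey any linear constraint beyond data processing. In particular, Sibson's R\'enyi informations of order $\alpha\neq1$ obey no such constraint, whatever the length of the chain.
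\end{abstract}

\maketitle

\section{Introduction}

Tests for memory in a classical or quantum process usually follow one scheme. We choose a measure of correlation, evaluate it between pairs of times, and compare the values with what a Markov process allows \cite{breuer}. The standard constraint is data processing: correlations cannot grow as the two times move apart. It leaves much freedom in the choice of measure, even if we demand additivity over independent processes. Indeed, a recent review calls any normalized additive functional obeying data processing ``a mutual information'' \cite{review}, and the R\'enyi families provide a continuum of them. For quantum systems at different times there are further competing definitions \cite{glorioso,fwpv}.

Capela, C\'eleri, Modi and Chaves \cite{source} asked whether data processing is all that Markovianity implies for pairwise correlations. For the Shannon mutual informations $I_{i,j}=I(X_i:X_j)$ it is not, since every Markov chain satisfies the monogamy inequality
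\begin{equation}\label{eq:shannon}
I_{1,4}+I_{2,3}\geq I_{1,3}+I_{2,4}.
\end{equation}
They showed that \eqref{eq:shannon} detects memory that data processing misses, and later extended it to quantum processes \cite{followup}. For Shannon's measure, the full set of linear constraints on a Markov chain can be read from the work of Kawabata and Yeung \cite{kawabata}. These results all concern one particular way of measuring correlations. Is monogamy a general feature of correlations in Markov processes, as data processing is, or does it belong to the mutual information alone?

We show that among additive measures it belongs to the mutual information alone. On finite classical systems, and on finite-dimensional quantum systems, additivity and monogamy force a real-valued function to be a multiple of the mutual information, up to single-time terms that cancel in \eqref{eq:shannon} (Theorem~\ref{thm:main}). For additive measures, monogamy may be replaced by convexity in time for stationary processes (Corollary~\ref{cor:convex}). Additivity may in turn be replaced by linear growth and a normalization on strings of fair bits (Theorem~\ref{thm:extensive}). We then allow arbitrary linear inequalities on classical chains of arbitrary length. An additive measure with a logarithmic dimension bound obeys nothing beyond data processing unless its self-information is within constant factors of the Shannon entropy (Theorem~\ref{thm:linear}).

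Earlier uniqueness theorems start from more structure. Those of Acz\'el, Forte and Ng \cite{afn} and of Ochs \cite{ochs} concern the entropy of a single system, and those of Refs.~\cite{matsumoto,wilming,longo} concern divergences between two states. They bear on a correlation measure once it is known to be built from an entropy or a divergence. For the classical mutual information itself, Fullwood \cite{fullwood} gave a characterization by six axioms, including continuity, symmetry and two exact composition laws. Wang and Gohari \cite{wang} showed that among smooth $\Phi$-informations only Shannon's has a symmetric conditional version. Here the function is arbitrary, and the chain rule, continuity and symmetry are all conclusions. We know of no earlier characterization of the classical or quantum mutual information by monogamy.

Sec.~\ref{sec:toolbox} sets up the framework. Sec.~\ref{sec:main} states the uniqueness theorems and illustrates their hypotheses. Stationary processes are treated in Sec.~\ref{sec:stationary} and general linear constraints in Sec.~\ref{sec:linear}. We conclude in Sec.~\ref{sec:discussion}. The longer proofs are in the Appendix.

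\section{Two-time processes, correlation measures and local channels}
\label{sec:toolbox}

Alphabets and dimensions are finite but arbitrary, logarithms are in base two, and $H$ is the Shannon or von Neumann entropy. A \emph{two-time process} is a pair $(\rho,\Lambda)$ of a state and a channel acting on it. Each system is identified with the support of its state, so inputs that never occur play no role. To a quantum process we associate the bipartite state
\begin{equation}\label{eq:choi}
\omega_{AB}=(\id_A\otimes\Lambda)(\psi_{AS}),
\end{equation}
where $\psi_{AS}$ purifies $\rho_S$. For a classical process, $\omega$ is the joint distribution of input and output. The mutual information of the process is $I(\rho,\Lambda)=H(A)+H(B)-H(AB)$, evaluated on $\omega$ \cite{adami}.

Let $G$ be a real-valued function defined on all classical two-time processes, or on all quantum ones. We call it \emph{additive} if
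\begin{equation*}
G(\rho\otimes\rho',\Lambda\otimes\Lambda')=G(\rho,\Lambda)+G(\rho',\Lambda').
\end{equation*}
For a Markov process $\rho_{i+1}=\Lambda_i(\rho_i)$ write $G_{i,j}=G(\rho_i,\Lambda_{j-1}\circ\dots\circ\Lambda_i)$. We call $G$ \emph{monogamous} if every four-time Markov process satisfies
\begin{equation}\label{eq:mono}
G_{1,4}+G_{2,3}\geq G_{1,3}+G_{2,4}.
\end{equation}
A \emph{measure} is a function that vanishes when $\Lambda$ is a constant channel and is unchanged when the input or output is relabelled by a permutation or a unitary.

Suppose that $F$ is monogamous and vanishes whenever the input or the output is the trivial, one-dimensional system. Making the fourth or the first system trivial in \eqref{eq:mono} gives $F_{2,3}\geq F_{1,3}$ and $F_{2,3}\geq F_{2,4}$. So $F$ obeys data processing. It is therefore nonnegative and invariant under relabellings, and it vanishes on constant channels, which factor through the trivial system. In particular $F$ is a measure.

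It is convenient to regard a measure as a function $F(\omega)=F(A:B)$ of bipartite states, shared by two parties, Alice and Bob. Every $\omega_{AB}$ has the form \eqref{eq:choi}, with $(\rho,\Lambda)$ unique up to a unitary on $S$ \cite{leifer}. A channel applied after $\Lambda$ is a channel on $B$. A step before $\Lambda$ is described by an extension of $\rho_S$, and these extensions are exactly the states obtained from $\psi_{AS}$ by a channel on $A$. Hence \eqref{eq:mono} is equivalent to
\begin{equation}\tag{M}\label{eq:M}
F(A:B)+F(A':B')\geq F(A':B)+F(A:B')
\end{equation}
for all states and all local channels $A\to A'$, $B\to B'$. Classically this just renames the chain $A'-A-B-B'$. For $F=I$, dilating the channels with environments $E$ and $E'$ turns the gap in \eqref{eq:M} into $I(E:E'|A'B')$, which is nonnegative by strong subadditivity \cite{lieb,source,followup}.

We write $\omega\simeq\omega'$ if each state can be produced exactly from the other by local channels. A measure obeying data processing takes the same value on both. In an expression such as $F(AK:BK)$, both parties hold a copy of the classical variable $K$.

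The longer inequalities conjectured in Refs.~\cite{source,followup} add no further hypothesis. For a process $X_n\to\dots\to X_1\to Y_1\to\dots\to Y_n$ they state that the identity permutation maximizes $\sum_iG(X_i:Y_{\pi(i)})$. By \eqref{eq:mono}, exchanging an inverted pair of values of $\pi$ never decreases this sum, so they hold for every monogamous $G$. This is the usual exchange argument for Monge arrays \cite{monge}.

\section{Mutual information from monogamy}
\label{sec:main}

Each theorem in this section has two versions, one for functions of classical processes and one for functions of quantum processes.

\begin{theorem}\label{thm:main}
A real-valued function $G$ of two-time processes is additive and monogamous if and only if
\begin{equation}\label{eq:main}
G(\rho,\Lambda)=c\,I(\rho,\Lambda)+a(\rho)+b(\Lambda(\rho)),
\end{equation}
where $c\geq0$ and $a,b$ are additive functions of a single state. In particular, the only additive monogamous measures are the nonnegative multiples of the mutual information.
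\end{theorem}

The functions \eqref{eq:main} are additive and monogamous, since $a$ and $b$ cancel in \eqref{eq:mono}. They include the coherent information used in Ref.~\cite{followup}, for which $c=1$, $a=-H$ and $b=0$. For the converse, let $a(\rho)$ be the value of $G$ on the process that discards $\rho$, and $b(\sigma)$ its value on the process that prepares $\sigma$ from the trivial system. Both are additive, so both vanish on the trivial system. By Sec.~\ref{sec:toolbox}, $F=G-a-b$ is an additive monogamous measure. The Appendix shows that $F=cI$, where $c$ is the value of $F$ on one shared fair bit.

The classical proof finds pairs of variables on which two applications of monogamy give matching upper and lower bounds. The resulting identity forces the self-information $F(X:X)$ to obey Shannon's chain rule. This argument copies variables, so the quantum case needs another one. There the main step is to show that monogamy forbids locking \cite{locking}: discarding one qubit lowers $F$ by at most $2c$. This yields continuity, and decoupling then determines $F$ on every state.

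The theorem also restricts conditional informations. For a measure obeying data processing, define $F(A:C|B)=F(A:BC)-F(A:B)$. Dilating Bob's channel shows that \eqref{eq:M} holds exactly when this quantity cannot increase under channels on $A$. So among additive measures obeying data processing, only the multiples of $I$ have a conditional version with both this chain rule and this monotonicity.

Much of the conclusion survives without additivity. Call a measure \emph{extensive} if $F(\omega^{\otimes n})=O(n)$ for each fixed $\omega$. This holds, for instance, if $F$ is bounded by a multiple of the logarithm of the dimension.

\begin{theorem}\label{thm:extensive}
Let $F$ be an extensive monogamous measure. There is a constant $c\geq0$ such that
\begin{equation*}
\lim_{n\to\infty}\frac1nF(\omega^{\otimes n})=c\,I(\omega)\quad\text{for all }\omega,
\end{equation*}
and $cI-F$ is nonnegative and obeys data processing. If moreover $F$ takes the value $n$ on $n$ shared fair bits for every $n$, then $F=I$.
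\end{theorem}

\subsection{Examples of monogamous and non-monogamous measures}

\noindent\textbf{Additive but not monogamous.}
Sibson's information \cite{sibson} is $\min_qD_\alpha(p_{XY}\|p_X\otimes q_Y)$, with $D_\alpha$ the R\'enyi divergence. It is additive, obeys data processing, and its self-information is the R\'enyi entropy $H_{1/\alpha}$. Let $T,W$ be independent fair bits, and take the Markov chain $X_1=(T,T\cdot W)$, $X_2=X_3=(T,W)$, $X_4=(T,(1-T)\cdot W)$. The left side of \eqref{eq:mono} is $3$. The right side is $2H_{1/\alpha}(\frac12,\frac14,\frac14)$, which exceeds $3$ for $\alpha>1$.

\medskip\noindent\textbf{Monogamous but not extensive.}
The matrices $M_{i,j}$ with entries $p(x_i,x_j)/\sqrt{p(x_i)p(x_j)}$ are contractions, and they multiply along a Markov chain. The $\chi^2$ information is $\Tr M_{i,j}^TM_{i,j}-1$, so its monogamy gap is
\begin{equation*}
\Tr\big[(1-M_{1,2}^TM_{1,2})\,M_{2,3}\,(1-M_{3,4}M_{3,4}^T)\,M_{2,3}^T\big]\geq0.
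\end{equation*}
Its value on $n$ shared bits is $2^n-1$. Thus monogamy alone does not give uniqueness. Related convexity properties of $\Phi$-informations are collected in Ref.~\cite{wang}.

\medskip\noindent\textbf{Monogamous and extensive but not additive.}
Let $F(\omega)=I(\frac12\omega_{AB}+\frac12\omega_A\otimes\omega_B)$. The mixing commutes with local channels, so $F$ is monogamous. It equals about $0.19$ on one shared bit and $n/2+O(1)$ on $n$ of them. Thus the limit in Theorem~\ref{thm:extensive} cannot be omitted.

\section{Inequalities for stationary processes}
\label{sec:stationary}

A Markov process is stationary if it repeats one channel $\Lambda$ on a state with $\Lambda(\rho)=\rho$. Its correlations are then described by the function $f(t)=F(\rho,\Lambda^t)$, $t=1,2,\dots$. Every measure obeying data processing makes $f$ nonincreasing. Requiring $f$ to be convex determines the measure.

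\begin{corollary}\label{cor:convex}
For an additive measure $F$, classical or quantum, the following are equivalent:
(a) $F=cI$ for some $c\geq0$;
(b) $f$ is convex for every stationary Markov process;
(c) $f(1)+f(3)\geq2f(2)$ for every stationary Markov process.
\end{corollary}

\begin{proof}
Monogamy at the times $0,1,t,t+1$ shows that (a) implies (b), and (b) contains (c). Assume (c) and take any four-time Markov process. Place eight independent registers in the states
\begin{equation*}
\rho_1,\ \rho_1,\ \rho_1,\ \rho_2,\ \rho_3,\ \rho_4,\ \rho_4,\ \rho_4 .
\end{equation*}
In one step, discard the last register, move each of the others one place to the right through the identity or the appropriate $\Lambda_i$, and prepare $\rho_1$ in the first. This process is stationary. Writing $F_{i,i}=F(\rho_i,\id)$, additivity gives
\begin{align*}
f(1)&=2F_{1,1}+F_{1,2}+F_{2,3}+F_{3,4}+2F_{4,4},\\
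f(2)&=F_{1,1}+F_{1,2}+F_{1,3}+F_{2,4}+F_{3,4}+F_{4,4},\\
f(3)&=F_{1,2}+F_{1,3}+F_{1,4}+F_{2,4}+F_{3,4}.
\end{align*}
Hence $f(1)+f(3)-2f(2)=F_{1,4}+F_{2,3}-F_{1,3}-F_{2,4}$. So $F$ is monogamous and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Other constraints beyond data processing}
\label{sec:linear}

A measure that fails monogamy might still obey a weaker inequality, possibly involving many times. Consider a \emph{linear constraint}
\begin{equation}\label{eq:linear}
\sum_{1\leq i<j\leq n}\lambda_{i,j}F_{i,j}\geq0
\end{equation}
valid for all classical Markov chains of some length $n$. We say that it is \emph{beyond data processing} if it is not implied by the inequalities $F_{i,j}\geq F_{i',j'}\geq0$ for $i'\leq i<j\leq j'$. We say that it is of \emph{past--future type} if, for some $l$, it involves only pairs with $i\leq l<j$. All the monogamy inequalities of Ref.~\cite{source} are of this type.

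\begin{theorem}\label{thm:linear}
Let $F$ be a nonzero additive classical measure that obeys data processing and satisfies $F(X:X)\leq C\log|X|$ for some constant $C$, where $|X|$ is the alphabet size. Suppose that $F$ obeys a linear constraint beyond data processing.
\begin{enumerate}
\item[(i)] There are constants $c',c>0$ such that $c'H(X)\leq F(X:X)\leq cH(X)$ for all $X$.
\item[(ii)] If the constraint is of past--future type, there is also a constant $\kappa$ such that $F(X:Y)\leq\kappa I(X:Y)$ for all $X,Y$.
\end{enumerate}
\end{theorem}

For a coin whose probability of heads tends to zero, $H_\beta/H$ tends to infinity if $\beta<1$ and to zero if $\beta>1$. By (i), data processing therefore implies every linear constraint on Sibson's informations of order $\alpha\in(0,\infty]$, $\alpha\neq1$, for chains of any length. The same holds for $D_\alpha(p_{XY}\|p_X\otimes p_Y)$ with $\alpha\in(0,2]$, $\alpha\neq1$, whose self-information is $H_{2-\alpha}$. Quantum extensions of these measures obey no further constraint either, since it would hold for classical chains. This is a temporal counterpart of the theorem of Linden, Mosonyi and Winter on the R\'enyi entropies of marginals \cite{lmw}.

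Part (ii) applies to Wyner's common information \cite{wyner}. On two fair bits with small correlation $\epsilon$ it is of order $\epsilon$, while $I$ is of order $\epsilon^2$. So it obeys no past--future constraint beyond data processing.

\section{Discussion}
\label{sec:discussion}

We asked how the constraints of Markovianity depend on the measure of correlation. Among additive measures on finite systems, data processing is widely shared, whereas monogamy determines the mutual information up to a unit. The choice of measure in the witnesses of Refs.~\cite{source,followup} is thus forced: with any other additive measure, some Markov process would be reported as having memory. The result also selects a definition of quantum mutual information between two times. Up to scale and single-time terms, only the mutual information of the state \eqref{eq:choi} is both additive and monogamous.

Our arguments use systems of all finite sizes and require finite values on all of them. They do not cover a fixed dimension, Gaussian processes alone, or measures that diverge on perfectly correlated variables. Theorem~\ref{thm:linear} gives necessary conditions only, and we have not proved a quantum version of its second part. The classification of monogamous measures with superlinear growth, such as the $\chi^2$ information, also remains open. By Theorem~\ref{thm:extensive}, these are the only monogamous measures whose value per copy does not reduce to the mutual information.

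\appendix
\section*{Appendix}

Besides textbook facts \cite{ck}, we use three published results.

\emph{Strong functional representation} \cite{li}. For finite variables $X,Y$ there is a finite variable $Z$, independent of $Y$, such that $X$ is a function of $(Y,Z)$ and $H(X|Z)\leq I(X:Y)+\log(I(X:Y)+1)+4$.

\emph{Random coding} \cite{holevo,sw}. Let $\sum_xp_x\ket x\bra x\otimes\rho_x$ be a state of $XB$ and $0<R<I(X:B)$. Draw $2^{\lfloor nR\rfloor}$ words independently from $p^{\otimes n}$, and encode a uniform message in the corresponding product state of $B^n$. There are measurements, depending on the codebook, whose error probability averaged over message and codebook tends to zero.

\emph{Decoupling} \cite{adhw}. For a state $\omega_{AB}$ and $R>\frac12I(A:B)$, there are isometries $B^n\to B_1B_2$ with $\log|B_1|\leq nR$ after which the state of $A^nB_2$ is within trace distance $o(1)$ of the product of its marginals. (The atypical subspace of $B^n$ is embedded in $B_2$.)

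\subsection{Proof of Theorem~\ref{thm:main} for classical processes}

Let $F$ be an additive monogamous measure. Put $h(X)=F(X:X)$, also written $h(P)$ when $X$ has law $P$, and let $c$ be its value on a fair bit. If $X$ is a function of $Y$, then $(X:Y)\simeq(Y:X)\simeq(X:X)$ and $h(X)\leq h(Y)$. In particular $h(X|Y):=h(XY)-h(Y)$ is nonnegative. Monogamy on the chain $X-XY-XY-Y$ gives
\begin{equation}\label{eq:lower}
F(X:Y)\geq h(X)+h(Y)-h(XY).
\end{equation}

\begin{lemma}\label{lem:exact}
If $Z$ is independent of $Y$ and $V$ is a function of $(Y,Z)$, then $F(ZV:Y)=h(V|Z)$.
\end{lemma}

\begin{proof}
By additivity $h(ZVY)=h(Z)+h(Y)$, so \eqref{eq:lower} gives $F(ZV:Y)\geq h(V|Z)$. Monogamy on the chain $Z-ZV-ZV-Y$ reads $0+h(ZV)\geq h(Z)+F(ZV:Y)$, which is the opposite bound.
\end{proof}

\begin{lemma}\label{lem:chain}
If $Z$ has law $(p_z)$ and $V$ has law $Q_z$ given $Z=z$, then $h(V|Z)=\sum_zp_zh(Q_z)$.
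\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:markov}
h(V|ZW)=h(V|Z)\quad\text{whenever }V-Z-W\text{ is a Markov chain}.
\end{equation}
Take $Y=(Y_z)_z$ independent of $(Z,W)$, with $Y_z$ of law $Q_z$, and realize $V$ as $Y_Z$. Alice can generate $W$ from $Z$, so $(ZWV:Y)\simeq(ZV:Y)$. Lemma~\ref{lem:exact} evaluates $F$ on these two pairs as the two sides of \eqref{eq:markov}.

Define $\phi(t,Q)=h(U|T)$, where the bit $T$ equals $1$ with probability $t$, and $U$ has law $Q$ if $T=1$ and is a blank symbol $*$ otherwise. Order the values of $Z$, and let $V_z$ equal $V$ if $Z=z$ and $*$ otherwise. Given the indicator of $Z=z$, the variable $V_z$ is independent of $(Z,V_{<z})$. Telescoping and \eqref{eq:markov} give
\begin{equation*}
h(V|Z)=\sum_zh(V_z|Z,V_{<z})=\sum_z\phi(p_z,Q_z).
\end{equation*}
Apply this to three values with probabilities $s,t,1-s-t$ and conditional laws $Q$, $Q$ and a point mass. The last term is zero, and by \eqref{eq:markov} the first two values may be merged. Hence $\phi(s+t,Q)=\phi(s,Q)+\phi(t,Q)$. A nonnegative additive function on $[0,1]$ is linear, so $\phi(t,Q)=t\phi(1,Q)=th(Q)$.
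\end{proof}

The chain rule and nonnegativity do not suffice to identify the Shannon entropy \cite{daroczy}, but the chain rule and boundedness do \cite{diderrich}. We derive boundedness from \eqref{eq:lower}, and include a short proof of the remaining step.

\begin{lemma}\label{lem:entropy}
$h=cH$.
\end{lemma}

\begin{proof}
Write $\eta(p)=h(p,1-p)$, and let $0<p\leq\frac12$ and $p\leq q\leq2p$. From a shared fair bit $W$ the parties generate bits $X,Y$ as follows. If $W=1$, then $X=1$ with probability $2p$, and $Y=1$. If $W=0$, then $X=0$, and $Y=1$ with probability $2p/q-1$. Thus $\Pr(Y=1)=p/q$, and the probability of $X=1$ is $q$ given $Y=1$ and zero given $Y=0$. Data processing, \eqref{eq:lower} and Lemma~\ref{lem:chain} give
\begin{equation*}
c\geq F(X:Y)\geq\eta(p)-\frac pq\,\eta(q).
\end{equation*}
Taking $q=2p$ shows by induction that $\eta(2^{-k})\leq2c$. Taking $q$ to be a power of $\frac12$ then shows that $\eta\leq3c$ everywhere.

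The function $e=h-cH$ obeys the chain rule and satisfies $|e|\leq3c$ on binary laws. It is therefore bounded on the laws with at most $d$ atoms; let $E_d$ be the supremum of $|e|$ there. Call a law dyadic if its nonzero probabilities are powers of $\frac12$. Such a law arises from a point mass by repeatedly halving atoms, so $e$ vanishes on it.

Given a law $P$, round each nonzero probability up to a power of $\frac12$, and keep these numbers in decreasing order until their sum reaches $1$. The sum is then exactly $1$, because each partial sum is a multiple of the next term. This gives a dyadic $Q\leq2P$, so $P=\frac12Q+\frac12Q'$ for a law $Q'$ on the same alphabet. Let a fair bit $T$ decide whether $X$ is drawn from $Q$ or $Q'$. Expanding $e(TX)$ in both orders gives $e(P)+e(T|X)=\frac12e(Q')$. Hence $E_d\leq\frac12E_d+3c$, and $|e|\leq6c$ on all laws. Since $e(P^{\otimes n})=ne(P)$, we conclude that $e=0$.
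\end{proof}

Now \eqref{eq:lower} says that $F\geq cI$. With $Z$ from the strong functional representation, Lemma~\ref{lem:exact} gives
\begin{equation*}
F(X:Y)\leq F(ZX:Y)=cH(X|Z)\leq c\big[I(X:Y)+\log(I(X:Y)+1)+4\big].
\end{equation*}
Apply this to $n$ independent copies, divide by $n$ and let $n\to\infty$ to obtain $F\leq cI$. \qed

\subsection{Proof of Theorem~\ref{thm:main} for quantum processes}

Let $F$ be an additive monogamous measure on bipartite quantum states. We already know that $F=cI$ when both systems are classical. The hypotheses are symmetric in the two parties, so each lemma below also holds with the parties exchanged.

\begin{lemma}\label{lem:cq}
If $X$ is classical, then $F(X:B)\geq cI(X:B)$.
\end{lemma}

\begin{proof}
Suppose first that Alice holds classical variables $Z\in\{1,\dots,N\}$ and $M$. For each $k$ choose a measurement on Bob's system, with outcome $Y_k$. Let $A_k$ consist of $Z$ together with $M$ if $Z\leq k$, and of $Z$ alone otherwise. Then $A_{k-1}$ is a function of $A_k$, and \eqref{eq:M} gives
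\begin{equation*}
F(A_k:B)-F(A_{k-1}:B)\geq cI(A_k:Y_k)-cI(A_{k-1}:Y_k)=c\Pr(Z=k)\,I(M:Y_k|Z=k).
\end{equation*}
Summing over $k$,
\begin{equation}\label{eq:adaptive}
F(ZM:B)\geq c\sum_k\Pr(Z=k)\,I(M:Y_k|Z=k).
\end{equation}
Thus the measurement may depend on $Z$, although Bob does not hold $Z$.

Now let $Z$ be a random codebook of rate $R<I(X:B)$, $M$ the message, and $B^n$ its encoding. Then $(ZM:B^n)\simeq(X^n:B^n)$: in one direction Alice keeps only the transmitted word, and in the other she samples its position and the remaining words. Take $Y_k$ to be the decoded message for codebook $k$. By Fano's inequality, \eqref{eq:adaptive} gives $nF(X:B)\geq cnR-o(n)$.
\end{proof}

Call a state \emph{flagged pure} if both parties hold a classical flag $K$ with law $(p_k)$ and, given $K=k$, share a pure state $\psi_k$ of $AB$.

\begin{lemma}\label{lem:flag}
For a flagged pure state, with $S=H(A|K)$,
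\begin{equation*}
F(KA:B)\geq2cS\qquad\text{and}\qquad F(KA:KB)=c\,[H(K)+2S].
\end{equation*}
\end{lemma}

\begin{proof}
Tensor powers of flagged pure states are flagged pure, so it suffices to prove each bound up to an additive constant independent of the state.

\emph{Lower bounds.} Let $X$ be the outcome of measuring $A$ in a Schmidt basis of $\psi_K$. On $B$ we use a rank-one measurement that reveals little about any ensemble, a finite substitute for the random measurement of Ref.~\cite{jrw}. With $d=|B|$, its elements are $2^{-d}\ket s\bra s$, where $\ket s=\sum_js_j\ket j$ and $s\in\{\pm1\}^d$. Call the outcome $Y$. For any unit vector $v$,
\begin{equation*}
2^{-d}\sum_s|\langle s|v\rangle|^4=2+\Big|\sum_jv_j^2\Big|^2-2\sum_j|v_j|^4\leq3.
\end{equation*}
On a pure state, $Y$ thus has collision probability at most $3\cdot2^{-d}$ and entropy at least $d-2$. The state of $B$ given $(K,X)$ is pure, and so is the state of $A$ given $(K,Y)$. Consequently
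\begin{equation*}
I(X:Y|K)\leq I(KX:Y)\leq2,\qquad I(X:B|K)=I(A:Y|K)=S.
\end{equation*}
By \eqref{eq:M}, Lemma~\ref{lem:cq} and the classical case,
\begin{align*}
F(KA:B)&\geq F(KX:B)+F(KA:Y)-F(KX:Y)\geq c\,[2S-2],\\
F(KA:KB)&\geq F(KX:KB)+F(KA:KY)-F(KX:KY)\geq c\,[H(K)+2S-2].
\end{align*}

\emph{Upper bound.} We remove the entanglement by random phases, as in Ref.~\cite{gpw}. Call the state $\tau$ and abbreviate $\mathsf A=KA$, $\mathsf B=KB$. Fix $k$ and a projector $\Pi$ onto some of the Schmidt vectors of $\psi_k$. Let $\tau'$ be the flagged pure state in which the value $k$ is split in two by measuring $\Pi$. We claim that
\begin{equation}\label{eq:split}
F(\tau)\leq F(\tau')+cp_k.
\end{equation}
Let $J$ be an independent fair bit, and set $J'=J$ if $K=k$ and $J'=0$ otherwise. Apply data processing, and then \eqref{eq:M} with $\mathsf AJ\to\mathsf AJ'$ and $\mathsf BJ\to KJ$:
\begin{align*}
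F(\mathsf AJ':\mathsf BJ')\leq F(\mathsf AJ':\mathsf BJ)&\leq F(\mathsf AJ:\mathsf BJ)+F(\mathsf AJ':KJ)-F(\mathsf AJ:KJ)\\
&=F(\tau)+c+cH(KJ')-cH(KJ)=F(\tau)+cp_k.
\end{align*}
The two terms without $B$ take their classical values because $A$ can then be prepared from $K$.

Now apply the reflection $1-2\Pi$ whenever $J'=1$. This leaves $F(\mathsf AJ':\mathsf BJ')$ unchanged. On $\psi_k$ the reflection can be performed or undone by either party, and either party can sample $J'$ from $K$. In the new state, therefore, $(\mathsf AJ':\mathsf B)\simeq(\mathsf A:\mathsf BJ')\simeq\tau$. Without $J'$ the two branches are decohered, and each party can read the branch locally, so $(\mathsf A:\mathsf B)\simeq\tau'$. Applying \eqref{eq:M} with both parties discarding $J'$ gives $2F(\tau)\leq F(\tau)+cp_k+F(\tau')$, which is \eqref{eq:split}.

For each $k$, apply \eqref{eq:split} at every internal node of a Huffman tree for the squared Schmidt coefficients of $\psi_k$. The probabilities of the internal nodes add up to the mean codeword length, so the total cost is at most $c(S+1)$. The final state is equivalent to $(KX:KX)$, on which $F=c[H(K)+S]$. Hence $F(\tau)\leq c[H(K)+2S+1]$.
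\end{proof}

\begin{lemma}[No locking]\label{lem:lock}
For any state with $K$ classical, $F(A:BK)\leq F(A:B)+cH(K)$. For any quantum system $E$, $F(A:BE)\leq F(A:B)+2c\log|E|$.
\end{lemma}

\begin{proof}
Purify the state of $AB$ given each value of $K$ with a system $A_0$, and give $K$ and $A_0$ to Alice. By \eqref{eq:M} and Lemma~\ref{lem:flag},
\begin{equation*}
F(A:BK)-F(A:B)\leq F(KAA_0:BK)-F(KAA_0:B)\leq cH(K).
\end{equation*}
For the second claim, apply to $E$ one of the $|E|^2$ Weyl operators, chosen by a uniform $K$. If Bob holds $K$, the result is equivalent to the original $(A:BE)$. Without $K$, it is equivalent to $(A:B)$.
\end{proof}

\begin{lemma}[Continuity]\label{lem:cont}
If $\omega,\sigma$ are states of $AB$ with $\frac12\|\omega-\sigma\|_1=\epsilon$, then $|F(\omega)-F(\sigma)|\leq c\,(3+4\epsilon\log|A|)$.
\end{lemma}

\begin{proof}
As in the Alicki--Fannes--Winter argument \cite{winter}, put $t=\epsilon/(1+\epsilon)$ and normalize the negative and positive parts of $\omega-\sigma$ to get states $\Delta,\Delta'$ with
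\begin{equation*}
\mu:=(1-t)\omega+t\Delta=(1-t)\sigma+t\Delta'.
\end{equation*}
Let $[\xi,\zeta]$ denote the state equal to $\xi$ with probability $1-t$ and to $\zeta$ with probability $t$, both parties holding a flag that tells which. Write $0$ for a product state; the choice does not matter up to $\simeq$.

Let $\psi$ purify $\omega$, with the extra system on Bob's side. Starting from $[\psi,\psi]$, let Alice reset $A$ in the second branch and let Bob discard the extra system. By \eqref{eq:M} and Lemma~\ref{lem:flag},
\begin{equation*}
F(\omega)\leq F[\omega,\omega]\leq F[\omega,0]+F[\psi,\psi]-F[\psi,0]\leq F[\omega,0]+2ct\log|A|.
\end{equation*}
By Lemma~\ref{lem:lock}, discarding each copy of the flag costs at most $c$, so
\begin{equation*}
F[\omega,0]\leq F[\omega,\Delta]\leq F(\mu)+2c\leq F[\sigma,\Delta']+2c.
\end{equation*}
Finally, $[\sigma,\Delta']$ can be produced locally from $\sigma\otimes[0,\psi']$, where $\psi'$ purifies $\Delta'$ on Bob's side. By Lemma~\ref{lem:flag}, $F[\sigma,\Delta']\leq F(\sigma)+c(1+2t\log|A|)$. Combine the three bounds, use $t\leq\epsilon$, and exchange $\omega$ with $\sigma$.
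\end{proof}

We can now evaluate $F$ on an arbitrary $\omega_{AB}$. Decouple $B^n$ from $A^n$ at a rate $R>\frac12I(A:B)$. Since $F$ vanishes on product states, Lemmas~\ref{lem:lock} and~\ref{lem:cont} give
\begin{equation*}
nF(\omega)=F(A^n:B_1B_2)\leq F(A^n:B_2)+2cnR\leq2cnR+o(n).
\end{equation*}
Hence $F\leq cI$.

For the opposite bound let $\psi_{ABE}$ purify $\omega$, and decouple $E^n\to E_1E_2$ from $A^n$ at a rate $R>\frac12I(A:E)$. The system $B^nE_1$ purifies $A^nE_2$, whose state is nearly a product. By Uhlmann's theorem, a channel on $B^nE_1$ brings the state of $A^nB^nE_1$ within distance $o(1)$ of $\psi^{\otimes n}$. Lemmas~\ref{lem:flag}, \ref{lem:cont} and~\ref{lem:lock} give
\begin{equation*}
2cnH(A)-o(n)\leq F(A^n:B^nE_1)\leq nF(\omega)+2cnR.
\end{equation*}
Therefore $F(\omega)\geq c\,[2H(A)-I(A:E)]=cI(A:B)$. \qed

\subsection{Proof of Theorem~\ref{thm:extensive}}

In $\omega\otimes\sigma\otimes\tau$, let Alice discard her half of $\omega$ and Bob his half of $\sigma$. Then \eqref{eq:M} gives
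\begin{equation}\label{eq:super}
F(\omega\otimes\sigma\otimes\tau)+F(\tau)\geq F(\omega\otimes\tau)+F(\sigma\otimes\tau).
\end{equation}
In particular $F$ is superadditive. By Fekete's lemma $F^\infty(\omega)=\lim_nF(\omega^{\otimes n})/n$ exists. It is finite, superadditive and a monogamous measure.

To see that it is additive, put $g(m,n)=F(\omega^{\otimes m}\otimes\sigma^{\otimes n})$. By \eqref{eq:super}, $g$ is convex in each variable. By data processing and extensivity for $\omega\otimes\sigma$, we have $0\leq g(m,n)\leq L(m+n)$ for some $L$. Convexity then bounds each increment of $g$ by $L$, so $g(m,n)\leq g(m,0)+Ln$. Using convexity again,
\begin{equation*}
g(m+1,n)-g(m,n)\leq\frac{g(m+k,n)}k\leq\frac{g(m+k,0)+Ln}k\xrightarrow[k\to\infty]{}F^\infty(\omega).
\end{equation*}
Thus $g(n,n)\leq g(0,n)+nF^\infty(\omega)$, which proves subadditivity. By Theorem~\ref{thm:main}, $F^\infty=cI$.

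Next let $\omega'$ arise from $\omega$ by a channel of one party. If the other party discards its half of $\tau$, \eqref{eq:M} gives
\begin{equation*}
F(\omega\otimes\tau)-F(\omega'\otimes\tau)\geq F(\omega)-F(\omega').
\end{equation*}
Replacing the factors of $\omega^{\otimes n}$ one at a time yields $F^\infty(\omega)-F^\infty(\omega')\geq F(\omega)-F(\omega')$. So $cI-F$ obeys data processing. It vanishes on product states, and is therefore nonnegative.

Suppose finally that $F=n$ on $n$ shared fair bits. Then $c=1$, and $I-F$ vanishes on every state that can be prepared locally from such bits. Take a state of $XB$ with $X$ classical of law $(p_x)$, and choose multiples $q_x\leq p_x$ of $2^{-n}$. Let Alice keep $x$ with probability $q_x/p_x$ and erase it otherwise, obtaining $X'$. The state of $X'B$ can be prepared from $n$ shared bits, so $F(X:B)\geq F(X':B)=I(X':B)$. Letting $q\to p$ gives $F(X:B)=I(X:B)$, and likewise with the parties exchanged. This settles the classical case.

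For a pure state, let Alice measure in her Schmidt basis and Bob in the Fourier transform of his. The outcomes $X,Y$ are independent, so \eqref{eq:M} gives $F(A:B)\geq I(X:B)+I(A:Y)=2H(A)$. Hence $I-F$ vanishes on pure states, and by data processing on all states. \qed

\subsection{Proof of Theorem~\ref{thm:linear}(i)}

Again write $h(X)=F(X:X)$, and let $c$ be its value on a fair bit. Identify a pair $i<j$ with the interval $[i,j]$. An array satisfying the data processing inequalities is a nonnegative combination of the indicators of its upper level sets, and each such set is closed under passing to subintervals. Since \eqref{eq:linear} is beyond data processing, some family $\mathcal D$ of this kind has $\sum_{\mathcal D}\lambda_{i,j}<0$. So there is a $\delta\in(0,1)$ such that \emph{no} Markov chain satisfies, for some $s>0$ and all pairs occurring in \eqref{eq:linear},
\begin{equation}\label{eq:forbidden}
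\big|F_{i,j}-s\,1_{\mathcal D}([i,j])\big|\leq\delta s.
\end{equation}
At least one occurring pair lies outside $\mathcal D$. Otherwise the chain $X_i=W$, with $h(W)>0$, would satisfy \eqref{eq:forbidden}.

We use chains of the following kind. A variable $T$ is held at all times. Given $T$, there are independent registers, each held during an interval of times. Such a process is Markovian. Moreover $F_{i,j}$ is the value of $h$ on $T$ together with the registers held at both times, because the other registers can be generated locally. We write $W^{(\epsilon)}$ for the variable that equals $W$ with probability $\epsilon$, independently of $W$, and is blank otherwise.

\begin{lemma}\label{lem:rare}
Let $P_N,Q_N$ be bipartite distributions on alphabets of size $2^{O(N)}$ with $P_N\geq(1-o(1))Q_N$ entrywise. Then $F(P_N)\leq F(Q_N)+o(N)$.
\end{lemma}

\begin{proof}
List the intervals of $\mathcal D$, repeating one if necessary so that there are $m\geq2$. Let a uniform $T$ select one of them, and hold an arbitrary independent variable $W$ during that interval. Outside $\mathcal D$ we have $F_{i,j}=h(T)$. Inside, $h(W^{(1/m)})\leq F_{i,j}\leq h(W)+h(T)$. Since \eqref{eq:forbidden} cannot hold with $s=h(W)>0$, either $\delta h(W)\leq h(T)$ or $h(W^{(1/m)})\leq(1-\delta)h(W)$. In both cases $h(W^{(1/m)})\leq(1-\delta)h(W)+2h(T)$. Iterating, for $\epsilon=m^{-k}$,
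\begin{equation*}
h(W^{(\epsilon)})\leq(1-\delta)^kh(W)+2h(T)/\delta.
\end{equation*}
Fix $k$. For large $N$ we can write $P_N=(1-\epsilon)Q_N+\epsilon Q_N'$ with $Q_N'$ a distribution. So $P_N$ can be produced locally from $Q_N$ and an independent shared copy of $W^{(\epsilon)}$, where $W$ is a pair with law $Q_N'$. By the dimension bound, $F(P_N)\leq F(Q_N)+(1-\delta)^kO(N)+O(1)$. The implied constants do not depend on $k$, which is arbitrary.
\end{proof}

\emph{Upper bound.} Fix $\gamma>0$ and put $L=\lceil N(H(X)+2\gamma)\rceil$. Condition $X^N$ on the sequences of probability at least $2^{-N(H(X)+\gamma)}$, whose total probability tends to one. Round the conditional probabilities up or down to multiples of $2^{-L}$, keeping their sum equal to one. The resulting law is at most $1+o(1)$ times that of $X^N$, and is generated by $L$ fair bits. Lemma~\ref{lem:rare} gives $Nh(X)\leq cL+o(N)$. Hence $h\leq cH$, and $c>0$ because $F\neq0$.

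\emph{Lower bound.} Let $[i_t,j_t]$, $t=1,\dots,r$, be the intervals outside $\mathcal D$, and let $T$ be uniform on $\{0,\dots,r\}$. If $T=0$, hold a string of $L$ fair bits at all times. If $T=t\geq1$, hold one such string during $[1,j_t-1]$ and another during $[i_t+1,n]$. A pair in $\mathcal D$ shares at least one string for every $T$, and exactly one for $T=0$. A pair outside $\mathcal D$ shares none for some value of $T$.

Let $U$ consist of $2L$ fair bits, and put $q=r/(r+1)$ and $u=h(U^{(q)})+C\log r$. Consider a variable made of $T$ and at most two strings, with no string for one value of $T$. It is a function of $U^{(q)}$ and an independent uniform variable with $r$ values, so $h$ is at most $u$ on it. Therefore $cL\leq F_{i,j}\leq cL+u$ inside $\mathcal D$, and $F_{i,j}\leq u$ outside. Since \eqref{eq:forbidden} fails, $u>\delta cL$.

Now let $0<R<H(X)$ and $L=\lfloor NR/2\rfloor$. In each type class of $X^N$, map as many sequences as possible evenly onto the strings of $2L$ bits, and map the rest to the blank. The output is exactly $U^{(q_N)}$, with $q_N\to1$. One more shared coin, on which $h\leq C$, reduces $q_N$ to $q$. Thus $Nh(X)+C\geq\delta cL-C\log r$ for large $N$, and $h\geq\frac12\delta cH$. \qed

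\subsection{Proof of Theorem~\ref{thm:linear}(ii)}

Let $P$ be the law of $(X,Y)$, with $F(P)>0$. Fix $\gamma>0$ and put $L=\lceil N(I(P)+3\gamma)\rceil$. We first find $2^L$ permutations $\pi_k$ of $N$ positions such that, for a uniform key $K$ held by neither party,
\begin{equation}\label{eq:scramble}
F(\pi_KX^N:Y^N)=o(N).
\end{equation}
Draw them independently and uniformly. Consider a joint type with mutual information at most $I(P)+\gamma$, and sequences $x,y$ with its marginal types. For large $N$, the pair $(\pi_k^{-1}x,y)$ has this joint type with probability at least $2^{-N(I(P)+2\gamma)}$. The number of such $k$ is thus binomial with mean at least $2^{N\gamma}$. By the Chernoff bound, it falls below $1-1/N$ times its mean with probability at most $\exp(-2^{N\gamma}/(2N^2))$. There are only exponentially many choices of the type and of $x,y$, so some list of permutations avoids all these events.

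A fully random permutation of one side turns the uniform law on a joint type class into the product of the uniform laws on its marginal classes. The joint types considered have total probability $1-o(1)$. For our list, the law of $(\pi_KX^N,Y^N)$ is therefore at least $(1-o(1))Q_N$, where $Q_N$ is a mixture of polynomially many product laws. The dimension bound, applied to the label of the mixture, gives $F(Q_N)=O(\log N)$. Lemma~\ref{lem:rare} now proves \eqref{eq:scramble}.

Only pairs with $i\leq l<j$ occur in the constraint. Among the intervals of this form outside $\mathcal D$, let $[i_t,j_t]$, $t=1,\dots,r$, be the minimal ones. None contains another, so we may order them with $i_1<\dots<i_r\leq l<j_1<\dots<j_r$. Take independent uniform keys $K_1,\dots,K_r$ and define a process $Z_1,\dots,Z_n$ by
\begin{align*}
Z_i&=\big(\pi_{K_1}\cdots\pi_{K_r}X^N,\ (K_t)_{t:\,i_t<i}\big)&&\text{for }i\leq l,\\
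Z_j&=\big(Y^N,\ (K_t)_{t:\,j_t>j}\big)&&\text{for }j>l.
\end{align*}
It is Markovian, since each variable other than $Z_l$ and $Z_{l+1}$ is a function of its neighbour nearer to the cut.

At time $i$ Alice holds an initial segment of the keys, and can undo the corresponding leftmost permutations. At time $j$ Bob holds a final segment. He can cancel the rightmost permutations by applying them to $Y^N$, because $P^{\otimes N}$ is invariant under simultaneous permutations.

If $[i,j]\in\mathcal D$, every key is held by at least one party, so they can recover $P^{\otimes N}$. Conversely, their variables can be produced from $P^{\otimes N}$ and $rL$ shared bits. Hence
\begin{equation*}
NF(P)\leq F_{i,j}\leq NF(P)+rcL.
\end{equation*}
If $[i,j]\notin\mathcal D$, some key $K_t$ is held by neither. The pair can then be produced from the pair in \eqref{eq:scramble}: Alice samples $K_1,\dots,K_{t-1}$ and applies $\pi_{K_1}\cdots\pi_{K_{t-1}}$, while Bob samples $K_{t+1},\dots,K_r$ and applies $(\pi_{K_{t+1}}\cdots\pi_{K_r})^{-1}$. Hence $F_{i,j}=o(N)$.

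Since \eqref{eq:forbidden} fails for $s=NF(P)$, we must have $rcL>\delta NF(P)$ for large $N$. Letting $N\to\infty$ and then $\gamma\to0$ gives $F(P)\leq(rc/\delta)\,I(P)$. \qed

\end{document}
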